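# A Short Convergence Proof of the Modified Spectral Conjugate Gradient Method for Absolute Value Equations Associated with Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao, Liu, Zou and Wang proved the global convergence of a modified spectral conjugate gradient (MSCG) method for the equation $Ax-|x|=b$ over second-order cones. We give a short, self-contained proof of their two convergence theorems. It rests on one observation: of the two steps adjacent to an iterate, at least one is as long as a fixed multiple of the residual norm there. When $A-I$ is positive semi-definite and a solution exists, as in the original proof, a telescoping sum then shows that the residuals are square summable. When $A-I$ is positive definite, the same inequality gives R-linear convergence to the unique solution. Symmetry of $A$ is not needed.

**Keywords:** absolute value equation; second-order cone; spectral conjugate gradient method; hyperplane projection; convergence rate

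## 1. Introduction

We consider the absolute value equations associated with second-order cones (SOCAVEs)

$$Ax-|x|=b, \tag{1}$$

with data $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Here $|x|=\sqrt{x\circ x}$ is the absolute value in the Jordan algebra of the cone

$$\mathcal K^n=\{(t,w)\in\mathbb R\times\mathbb R^{n-1}:\|w\|\le t\},$$

or of a Cartesian product of such cones. An explicit formula is recalled in Section 2.

If all the cones are one-dimensional, (1) is the ordinary absolute value equation studied in [1]. For the conic problem, ref. [2] introduced a generalized Newton method, ref. [3] a smoothing Newton method, and ref. [4] conditions for unique solvability. Gao, Liu, Zou and Wang [5] treated (1) as the nonlinear system

$$F(x)=0,\qquad F(x):=Ax-|x|-b. \tag{2}$$

Their MSCG method combines a direction modelled on [6] with the hyperplane projection of Solodov and Svaiter [7]. They proved that $\liminf\|F(x_k)\|=0$ if $A-I$ is positive semi-definite and (1) is solvable [5, Theorem 1]. Solvability is assumed in their proof rather than in their statement, and it cannot be omitted (Remark 1). They also proved convergence to the unique solution if $A$ is symmetric and $A-I$ is positive definite [5, Theorem 2].

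Theirs is the only earlier proof for this method that we know. It bounds in turn the iterates, their residuals, the trial steps, the trial residuals and the directions $d_k$. It also shows that $\alpha_k\|d_k\|\to0$ for the step sizes $\alpha_k$, and it ends with an argument by contradiction.

The closest general results concern derivative-free projection methods for monotone equations. Ref. [8] gives a unified analysis which, in the form used in [9], assumes

$$\|d_k\|\le \text{const}\cdot\|F(x_k)\|. \tag{3}$$

Ref. [10] derives (3) for one of its own directions and also argues through $\alpha_k\|d_k\|\to0$. Ref. [11] enforces (3) by rescaling the direction, and obtains an $O(k^{-1/2})$ best-iterate rate, as well as a linear rate under an error bound.

The MSCG direction has no such safeguard, and its natural bound involves the previous step. Our point is that (3) is needed only when the previous step was short compared with the residual, and then it is automatic. If the previous step was long, it has already made the required progress.

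This paper makes the following contributions.

(i) The chain of boundedness estimates, the limit $\alpha_k\|d_k\|\to0$ and the contradiction are replaced by one inequality over two consecutive steps. The algorithm and its parameter ranges are unchanged.

(ii) For a solvable equation with $A-I$ positive semi-definite, this inequality gives $\sum_k\|F(x_k)\|^2<\infty$, which strengthens [5, Theorem 1].

(iii) For $A-I$ positive definite, symmetric or not, it gives R-linear convergence, which strengthens [5, Theorem 2].

Several ingredients are classical. That a Polak–Ribière-type direction resets itself after a short step was observed by Powell [12] and exploited by Gilbert and Nocedal [13]. Bounding a residual by two consecutive steps is familiar from inertial methods [14]. The projector form of the direction appears in [15], the line search in [16], and the distance inequality (12) in [7]. The descent identity and the step size bound are also in [5]. We prove everything we use, apart from the standard formula (4) and the contraction mapping principle.

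Section 2 treats the mapping $F$, and Section 3 examines a single iteration. Section 4 proves the two theorems, and Section 5 concludes.

## 2. Preliminaries

Vector norms are Euclidean, and $\|A\|$ is the induced norm. Definiteness of a matrix refers to its quadratic form and does not presuppose symmetry.

For $n\ge2$, write $x=(t,\rho\omega)$ with $\rho\ge0$ and $\|\omega\|=1$. The spectral decomposition and the absolute value of $x$ are (see [17])

$$x=\lambda_1u_1+\lambda_2u_2,\qquad |x|=|\lambda_1|u_1+|\lambda_2|u_2, \tag{4}$$

where $\lambda_i=t+(-1)^i\rho$ and $u_i=\frac12(1,(-1)^i\omega)$. For $n=1$, $|x|$ is the usual absolute value. On a product of cones it is taken block by block.

The next fact is known [18], and we include a direct proof.

**Lemma 1.** *For all $x,y\in\mathbb R^n$, we have $\||x|-|y|\|\le\|x-y\|$.*

**Proof.** Squared norms add over blocks and the scalar case is clear, so consider one cone with $n\ge2$. Decompose $x=\sum_i\lambda_iu_i$ and $y=\sum_j\lambda_j'u_j'$ as in (4). Since $u_1\perp u_2$, we have $\||x|\|=\|x\|$, and likewise $\||y|\|=\|y\|$. Since $u_i^\top u_j'=\frac14(1\pm\omega^\top\omega')\ge0$, we have $|x|^\top|y|\ge x^\top y$. Expanding both squared norms gives the claim. □

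**Proposition 1.** *Let $L:=\|A\|+1$. For all $x,y\in\mathbb R^n$,*

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad (F(x)-F(y))^\top(x-y)\ge(x-y)^\top(A-I)(x-y).$$

**Proof.** Write $F(x)-F(y)=A(x-y)-(|x|-|y|)$, and combine Lemma 1 with the triangle and Cauchy–Schwarz inequalities, respectively. □

## 3. The Algorithm

Write $F_k=F(x_k)$. The directions of [5] are $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\theta_kF_k+\beta_kd_{k-1},\qquad 
\theta_k=-\frac{F_{k-1}^\top d_{k-1}}{\|F_{k-1}\|^2}+\beta_k\frac{F_k^\top d_{k-1}}{\|F_k\|^2},\qquad 
\beta_k=\frac{\sigma F_k^\top(F_k-F_{k-1})}{\|F_k\|\,\|d_{k-1}\|}. \tag{5}$$

> **Algorithm 1** (MSCG [5]).
>
> **Step 0.** Take $x_0\in\mathbb R^n$, $\xi,\sigma>0$, $\delta\in(0,1)$ and $tol\ge0$. Put $k=0$.
>
> **Step 1.** Stop if $\|F_k\|\le tol$.
>
> **Step 2.** Form $d_k$ as above.
>
> **Step 3.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ among $1,\delta,\delta^2,\dots$ such that
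> $$-F(x_k+\alpha d_k)^\top d_k\ge\xi\alpha\|d_k\|^2. \tag{6}$$
>
> **Step 4.** Put
> $$x_{k+1}=x_k-\zeta_kF(z_k),\qquad \zeta_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}. \tag{7}$$
>
> **Step 5.** Increase $k$ by one and return to Step 1.

We allow $tol=0$ so that statements about limits make sense. By an *iteration* we mean an index $k$ at which Step 1 does not stop the algorithm; in particular, $F_k\ne0$. We set

$$s_k:=\|x_{k+1}-x_k\|,\qquad x_{-1}:=x_0,\qquad s_{-1}=0.$$

The next two lemmas hold for every matrix $A$.

**Lemma 2.** *At every iteration, $d_k$ is well defined and*

$$F_k^\top d_k=-\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le\|F_k\|+\sigma Ls_{k-1}. \tag{8}$$

**Proof.** This is clear for $k=0$. If it holds for $k-1$, then $d_{k-1}\neq0$ and the first term of $\theta_k$ equals $1$. Thus (5) reads

$$d_k=-F_k+\beta_kP_kd_{k-1},$$

where $P_k=I-F_kF_k^\top/\|F_k\|^2$ is the orthogonal projector onto $F_k^\perp$. The second summand is orthogonal to $F_k$, and its norm is at most

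$$|\beta_k|\,\|d_{k-1}\|\le\sigma\|F_k-F_{k-1}\|\le\sigma Ls_{k-1}.$$

This gives (8). □

**Lemma 3.** *At every iteration, Steps 3 and 4 are well defined, $\zeta_k>0$, and*

$$s_k\ge c\,\frac{\|F_k\|^4}{\|d_k\|^3},\qquad c:=\frac{\xi\delta^2}{(1+L)(L+\xi)^2}\in(0,1). \tag{9}$$

**Proof.** By (8) and Proposition 1, for $\alpha>0$,

$$-F(x_k+\alpha d_k)^\top d_k\ge\|F_k\|^2-L\alpha\|d_k\|^2.$$

Hence (6) holds whenever $0<\alpha\le a:=\|F_k\|^2/\big((L+\xi)\|d_k\|^2\big)$. We have $a<1$, because $L\ge1$ and $\|F_k\|\le\|d_k\|$. The backtracking therefore ends, with $\delta a\le\alpha_k\le1$.

By (6), $F(z_k)^\top(x_k-z_k)\ge\xi\alpha_k^2\|d_k\|^2>0$, so $F(z_k)\ne0$ and $\zeta_k>0$. Moreover, $\|F(z_k)\|\le\|F_k\|+L\alpha_k\|d_k\|\le(1+L)\|d_k\|$. Consequently,

$$s_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|}\ge\frac{\xi(\delta a)^2\|d_k\|}{1+L}=c\,\frac{\|F_k\|^4}{\|d_k\|^3}.\qquad\square$$

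## 4. Convergence Analysis

Put $\gamma:=c/(1+\sigma L)^3\in(0,1)$. This constant depends only on $\|A\|$, $\xi$, $\delta$ and $\sigma$.

**Theorem 1.** *Let $A-I$ be positive semi-definite, and let $\bar x$ solve (1). Then every iteration of Algorithm 1 satisfies*

$$\gamma^2\|F_k\|^2\le\|x_{k-1}-\bar x\|^2-\|x_{k+1}-\bar x\|^2. \tag{10}$$

*Hence, summing over all iterations,*

$$\sum_k\|F_k\|^2\le\frac{2\|x_0-\bar x\|^2}{\gamma^2}. \tag{11}$$

*If $tol=0$, then either the algorithm stops at a solution or $\|F_k\|\to0$. If $tol>0$, it stops after at most $2\|x_0-\bar x\|^2/(\gamma\cdot tol)^2$ iterations.*

**Proof.** By (7), $F(z_k)^\top(x_{k+1}-z_k)=0$. Proposition 1 and $F(\bar x)=0$ then give

$$F(z_k)^\top(x_{k+1}-\bar x)=F(z_k)^\top(z_k-\bar x)\ge0.$$

Taking squared norms in $x_k-\bar x=(x_{k+1}-\bar x)+\zeta_kF(z_k)$, we obtain

$$s_k^2\le\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2. \tag{12}$$

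This also holds trivially for $k=-1$.

Now either $s_{k-1}\ge\|F_k\|$, or else (8) gives $\|d_k\|\le(1+\sigma L)\|F_k\|$ and (9) gives $s_k\ge\gamma\|F_k\|$. In both cases,

$$\gamma^2\|F_k\|^2\le s_{k-1}^2+s_k^2.$$

Applying (12) at $k-1$ and at $k$ proves (10). The sum of (10) telescopes to give (11), and the last two assertions follow from (11). □

**Theorem 2.** *Let $A-I$ be positive definite, and choose $m>0$ with $v^\top(A-I)v\ge m\|v\|^2$ for all $v$. Then (1) has a unique solution $\bar x$, and every iterate of Algorithm 1 satisfies*

$$\|x_k-\bar x\|\le(1+\gamma^2m^2)^{-k/4}\,\|x_0-\bar x\|. \tag{13}$$

*In particular, if $tol=0$, the iterates either reach $\bar x$ or converge to it R-linearly.*

**Proof.** The Cauchy–Schwarz inequality gives $\|Av\|\ge(1+m)\|v\|$, so $A$ is invertible with $\|A^{-1}\|<1$. By Lemma 1, the map $x\mapsto A^{-1}(|x|+b)$ is a contraction of $\mathbb R^n$. Its unique fixed point $\bar x$ is the unique solution of (1).

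By Proposition 1, the Cauchy–Schwarz inequality and (12),

$$\|F_k\|\ge m\|x_k-\bar x\|\ge m\|x_{k+1}-\bar x\|.$$

Substituting this into (10) yields

$$(1+\gamma^2m^2)\|x_{k+1}-\bar x\|^2\le\|x_{k-1}-\bar x\|^2.$$

Since (13) holds for $k=-1$ and $k=0$, it follows for all iterates by induction. □

**Remark 1.** Solvability cannot be deleted from Theorem 1. For $n=1$ and $A=b=1$, the matrix $A-I$ is positive semi-definite, yet $F(x)=x-|x|-1\le-1$ for every $x$. In [5], this hypothesis is made at the start of the proof of Lemma 6, on which their Theorem 1 depends.

**Remark 2.** Under the hypotheses of Theorem 1, an infinite sequence of iterates converges to a solution, even if there are several. The argument is the usual one [7]. By (12), the sequence has a cluster point, which solves (1) because $F_k\to0$. Applying (12) with this point as $\bar x$ shows that the whole sequence converges to it.

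## 5. Conclusions

Both convergence theorems for the MSCG method follow from the two-step inequality (10), whose proof needs no a priori bound on any sequence and no limiting argument. For solvable equations with $A-I$ positive semi-definite, it gives an $O(tol^{-2})$ iteration bound. For $A-I$ positive definite, it gives an R-linear rate. We have not optimized $\gamma$, and the bounds are not meant to predict the iteration counts reported in [5]. Finding sharp constants is a question for further work.
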